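# An optimal dimension-free algorithm for computing regular projections onto intersections of convex level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C$ be the intersection of finitely many level sets of continuous convex functions on a real Hilbert space, with a known Slater point. We determine how fast $P_Cu$ can be computed from values and subgradients when the problem is *regular*. This means that its exact penalty function has a second-order expansion with cubic remainder along a surface through $P_Cu$ and grows linearly away from that surface. If $C\subset\mathbb R^d$ is semialgebraic, the problem is regular for almost every $u\notin C$.

We give a deterministic algorithm whose error after $n$ oracle calls is at most $K\exp(-n/(K\ln n))$, where $K$ depends only on a regularity parameter. Conversely, in dimension at least $4n+6$, every deterministic method has error at least $\exp(-K_0n/\ln n)$ on some regular problem, where $K_0$ and the regularity parameter are absolute constants. The dimension-free deterministic complexity of regular problems therefore has the exact order $\ln(1/\varepsilon)\ln\ln(1/\varepsilon)$. In $\mathbb R^d$, a variant of the algorithm needs only $O(\ln d\,\ln(1/\varepsilon))$ calls. The upper bounds also apply to the minimization of any regular convex function.

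**MSC:** 90C25; 90C60; 49J52; 65K05

**Keywords:** projection; level set; subgradient; oracle complexity; iterative refinement

## 1 Introduction

Let $H$ be a real Hilbert space, let $c_1,\dots,c_m:H\to\mathbb R$ be continuous convex functions, and put

$$C=\bigcap_{i=1}^m\{x\in H:c_i(x)\le0\}.\tag{1.1}$$

We study the computation of $P_Cu$, the point of $C$ nearest to a given $u\in H$. Even the individual level sets rarely have explicit projections, so a method has to work with values and subgradients of the $c_i$.

Fukushima [2] proposed replacing a level set by the half-spaces that its subgradients define. Bregman *et al.* [3] used outer half-spaces in Dykstra's algorithm. He, Zhao and Luo [1] combined them with Halpern's iteration:

$$x^{n+1}=\lambda_nu+(1-\lambda_n)P_{C_n^m}\cdots P_{C_n^1}x^n,\tag{1.2}$$

where $C_n^i$ is a subgradient half-space for $c_i$. They proved strong convergence to $P_Cu$ when $\lambda_n\to0$, $\sum\lambda_n=\infty$ and the subdifferentials are bounded on bounded sets. This method is necessarily slow. Indeed, (1.2) gives

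$$\lambda_n\|u-P_Cu\|\le\|x^{n+1}-P_Cu\|+\|x^n-P_Cu\|,$$

so the errors are not summable unless $u\in C$. Sublinear rates for related schemes are proved in [4, 5].

For arbitrary nonsmooth data, dimension-free methods need a number of calls that is a power of $1/\varepsilon$, while cutting-plane methods in $\mathbb R^d$ need $O(d\ln(1/\varepsilon))$ calls [6]. Typical problems, however, are smooth along a surface through the solution and sharp across it [7–9]. The $\mathcal{VU}$-algorithm [10] exploits this structure, but its rate counts only outer steps. The methods of Han and Lewis [11] and of Zhang and Sra [12] converge linearly on piecewise smooth functions, with bounds that involve the number of pieces.

The closest earlier result is due to Davis and Jiang [13]; see also [14]. Their randomized method locally needs $O(\ln^3(1/\varepsilon))$ calls, with dimension-free constants, on a class that contains generic semialgebraic functions. This leaves open the true dimension-free complexity of typical nonsmooth problems, and in particular whether linear convergence is possible.

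We answer this question for deterministic methods and for the $\kappa$-regular problems of Definition 2.2, given a Slater point. The answer is

$$\Theta\big(\ln(1/\varepsilon)\,\ln\ln(1/\varepsilon)\big)\ \text{ oracle calls.}\tag{1.3}$$

More precisely, we prove the following.

- The upper bound holds for every $\kappa$, with a constant that depends on neither $m$ nor $\dim H$. The algorithm stores $O(\ln\ln(1/\varepsilon))$ vectors (Theorem 3.6), and $\kappa$ need not be known (Corollary 3.7).
- In $\mathbb R^d$, storing one matrix gives linear convergence, with only a factor $\ln d$ for the dimension (Corollary 3.8).
- The lower bound holds for all $\kappa$ above an absolute constant, in sufficiently high dimension, even with unlimited memory (Theorem 4.1).
- If $C\subset\mathbb R^d$ is semialgebraic, almost every $u\notin C$ gives a $\kappa$-regular problem for some $\kappa$ (Corollary 5.2).

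Our class is not that of [13]: we require convexity and a cubic remainder. We prove no lower bound for randomized methods. The numerical constants have not been optimized, and we make no claim about practical running times.

The upper bound rests on the following observation. At distance $\rho$ from the solution, one step of a fixed linear contraction can be simulated with $O(\ln(1/\rho))$ calls. Iterating it directly would cost $O(\ln^2(1/\varepsilon))$. Since the contraction is linear, however, a tiny residual can be magnified, corrected at a distance where calls are cheaper, and scaled back. Doing this recursively gives (1.3). The lower bound uses a determinant inequality to show that each of about $\ln\ln(1/\varepsilon)$ levels of precision must be paid for separately.

Several ingredients come from earlier work. The first step of Algorithm 3.1 uses the geometric step sizes analyzed by Goffin [15]. Its second step is the tangent descent procedure of [13], with preassigned weights. Algorithm 3.3 is a recursive form of iterative refinement [16], and related recursive schedules occur in [17, 18]. The adaptively built quadratic form in Section 4 follows Nemirovsky [19].

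Section 2 defines regular problems and collects some lemmas. Section 3 contains the algorithms, Section 4 the lower bound, and Section 5 the proof that regularity is generic.

## 2 Preliminaries

Put $c=\max_ic_i$. We assume that $u\notin C$ and that a point $\tilde x$ with $c(\tilde x)<0$ is given. We use the following conventions.

- An *oracle call* at $x$ returns $c(x)$ and one element of $\partial c(x)$, which the method cannot choose. A subgradient of any largest $c_i$ will do.
- $N_C(y)$ is the normal cone of $C$ at $y$.
- If $H=U\oplus V$ is an orthogonal decomposition, then $x_U$ and $x_V$ are the components of $x$.
- The normalization $x/\|x\|$ means $0$ when $x=0$.

Define

$$M=\frac{\|u-\tilde x\|^2}{|c(\tilde x)|},\qquad F(x)=\frac12\|x-u\|^2+M\max\{c(x),0\}.\tag{2.1}$$

One oracle call yields $F(x)$ and a subgradient $g(x)\in\partial F(x)$.

**Lemma 2.1** *Suppose that $c(y)=0$, $\nu\in N_C(y)$ and $\langle\nu,y-\tilde x\rangle\le\|u-\tilde x\|^2$. Then $y-u+\nu\in\partial F(y)$. In particular, $P_Cu$ is the unique minimizer of $F$.*

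*Proof* Under Slater's condition, $\nu=\lambda\xi$ with $\lambda\ge0$ and $\xi\in\partial c(y)$; see [20]. The subgradient inequality at $\tilde x$ gives $\lambda|c(\tilde x)|\le\langle\nu,y-\tilde x\rangle$. Hence $\lambda\le M$, which proves the first assertion. It applies to $y=P_Cu$ and $\nu=u-y$, because

$$\langle u-y,y-\tilde x\rangle\le\tfrac14\|u-\tilde x\|^2.\tag{2.2}$$

Uniqueness follows from strong convexity. □

**Definition 2.2** Let $\kappa\ge2$. A continuous convex function $F$ with a minimizer $x^*$ is *$\kappa$-regular*, for the starting point $u$, if the following conditions hold.

(R1) $\|u-x^*\|\le\kappa$, and all subgradients of $F$ at points within distance $\|u-x^*\|+1$ of $x^*$ have norm at most $\kappa$.

(R2) There are an orthogonal decomposition $H=U\oplus V$, a self-adjoint operator $A$ on $U$ with $\kappa^{-1}I\le A\le\kappa I$, and vectors $v(z)\in V$ with $\|v(z)\|\le\kappa\|z\|^2$, such that

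$$F(x^*+z+v(z))\le F(x^*)+\tfrac12\langle Az,z\rangle+\kappa\|z\|^3,\tag{2.3}$$

$$F(x^*+z+v(z)+w)\ge F(x^*)+\tfrac12\langle Az,z\rangle-\kappa\|z\|^3+\kappa^{-1}\|w\|\tag{2.4}$$

for all $z\in U$ and $w\in V$ with $\|z\|,\|w\|\le1/\kappa$.

The projection problem is *$\kappa$-regular* if the function (2.1) is.

None of $U$, $V$, $A$ and $v$ is known to the method. Both subspaces may be infinite-dimensional, and $F$ may have infinitely many nonsmooth pieces. A $\kappa$-regular function is also $\kappa'$-regular for every $\kappa'\ge\kappa$.

In this section and the next, $F$ is any $\kappa$-regular function. The letter $K$ and the constants in $O(\cdot)$ depend only on $\kappa$.

**Lemma 2.3** *Suppose that $x^*=0$ and $F(0)=0$. Then:*

(i) $F(x)\ge K^{-1}\min\{\|x\|,\|x\|^2\}$ *for all $x$.*

(ii) *If $\|x\|\le1/K$ and $g\in\partial F(x)$, then* $\|g_U\|\le K(\|x_U\|+\|x_V\|^{1/2})$.

*Proof* (i) For small $x$, write $x=z+v(z)+w$ with $z=x_U$. Then $\|x\|\le2\|z\|+\|w\|$, and (2.4) gives $F(x)\ge\|z\|^2/(4\kappa)+\|w\|/\kappa$. This proves the inequality near $0$, and convexity extends it along rays.

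(ii) For small $z\in U$, (2.3) and (R1) give $F(z)\le F(z+v(z))+\kappa\|v(z)\|=O(\|z\|^2)$. Take any small $t>\|x_U\|+\|x_V\|^{1/2}$ and any $h\in U$ with $\|h\|=t$. Since $F(x)\ge0$,

$$\langle g,h\rangle\le F(x+h)\le F(x_U+h)+\kappa\|x_V\|=O(t^2).$$

Hence $\|g_U\|=O(t)$. □

Put $\theta=1/(32\kappa^3)$ and $\omega=1-1/(256\kappa^4)$.

**Lemma 2.4** *Let $\|p\|\le R$ and $\|\xi\|\le2\kappa$. Suppose that $\langle\xi,p\rangle\ge\|p\|/(4\kappa)$ if $\|p\|>R/2$. Then $\|p-\theta R\xi\|\le\omega R$.*

*Proof* If $\|p\|\le R/2$, use the triangle inequality. Otherwise,

$$\|p-\theta R\xi\|^2\le\|p\|^2-\frac{\theta R}{2\kappa}\|p\|+4\kappa^2\theta^2R^2.$$

The right side increases with $\|p\|$ on $[R/2,R]$. It is therefore at most $R^2(1-3/(256\kappa^4))\le\omega^2R^2$. □

## 3 Iterative algorithms

Let $B=(I-A/\kappa)P_U$, regarded as an operator on $H$. It is self-adjoint, and

$$0\le B\le(1-\kappa^{-2})I,\qquad\|I-B\|\le1,\qquad\|(I-B)^{-1}\|\le\kappa^2.\tag{3.1}$$

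Our first algorithm simulates the unknown map $x\mapsto x^*+B(x-x^*)$.

**Algorithm 3.1** Let $x\in H$ and $\rho\in(0,1)$ be given.

*Step 1.* Set $y=x$ and $R=2\rho$. While $R>\rho^{2.3}$, perform

$$y\leftarrow y-\theta R\,g(y),\qquad R\leftarrow\omega R.$$

*Step 2.* Set $p=g(y)$ and $R=\kappa$. While $R>\rho^{1.05}$, perform

$$p\leftarrow(1-\theta R)p+\theta R\,g\big(y-\rho^{2.2}p/\|p\|\big),\qquad R\leftarrow\omega R.$$

*Step 3.* Return $T_\rho(x)=y-p/\kappa$.

**Lemma 3.2** *There is $\rho_0>0$, depending only on $\kappa$, such that for $\rho\le\rho_0$ and $\|x-x^*\|\le\rho$,*

$$\|T_\rho(x)-x^*-B(x-x^*)\|\le\rho^{1.04}.\tag{3.2}$$

*The computation takes $O(\ln(1/\rho))$ oracle calls.*

*Proof* The number of calls is clear. Assume that $x^*=0$, $F(0)=0$ and $\rho$ is small. Put $z=x_U$, $v_0=v(z)$ and $\varphi(h)=\frac12\langle Ah,h\rangle$, and let

$$\mathcal D=\{x':\|x'_U-z\|\le\rho^{1.4},\ \|x'_V-v_0\|\le2\rho\}.$$

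First we show that, for $x'\in\mathcal D$ and $g\in\partial F(x')$,

$$\langle g_V,x'_V-v_0\rangle\ge\kappa^{-1}\|x'_V-v_0\|-O(\rho^{2.4}).\tag{3.3}$$

Let $z'=x'_U$. By Lemma 2.3(ii), subgradients at $z'+v_0$ have $U$-component $O(\rho)$. Together with (2.3), this gives

$$F(z'+v_0)\le F(z+v_0)+O(\rho^{2.4})\le\varphi(z')+O(\rho^{2.4}).$$

Comparison with (2.4) at the point $z'+v_0$ yields $\|v(z')-v_0\|=O(\rho^{2.4})$. Now (2.4) at $x'$ gives

$$F(x')\ge\varphi(z')+\kappa^{-1}\|x'_V-v_0\|-O(\rho^{2.4}).$$

Since $\langle g_V,x'_V-v_0\rangle\ge F(x')-F(z'+v_0)$, we obtain (3.3).

Next we show by induction that $y\in\mathcal D$ and $\|y_V-v_0\|\le R$ throughout Step 1. This holds initially. If $\|y_V-v_0\|>R/2>\rho^{2.3}/2$, then (3.3) gives the hypothesis of Lemma 2.4 for the vectors $y_V-v_0$ and $\xi=g(y)_V$. So the bound on $y_V-v_0$ is preserved.

On $\mathcal D$ we have $\|g_U\|=O(\rho^{1/2})$, and the step sizes sum to $O(\rho)$. Thus $y_U$ moves by $O(\rho^{1.5})$ in total, and $y$ stays in $\mathcal D$. At the end of Step 1,

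$$\|y_U-z\|=O(\rho^{1.5}),\qquad\|y_V-v_0\|\le\rho^{2.3}.\tag{3.4}$$

All points queried in Step 2 lie in $\mathcal D$ and have $V$-component $O(\rho^2)$. The vector $p$ is a convex combination of subgradients at such points, so $\|p\|\le\kappa$ and $\|p_U\|=O(\rho)$.

We claim that $\|p_V\|\le R$ throughout Step 2. Suppose that $\|p_V\|>R/2>\rho^{1.05}/2$. Then $e=p_V/\|p\|$ satisfies $\|e\|\ge\rho^{0.05}/K$. The next query $x'$ has $x'_V-v_0=-\rho^{2.2}e+O(\rho^{2.3})$, so (3.3) gives

$$-\langle g(x')_V,e\rangle\ge\kappa^{-1}\|e\|-O(\rho^{0.1})\ge\|e\|/(4\kappa).$$

Lemma 2.4, applied to $p_V$ and $\xi=p_V-g(x')_V$, proves the claim. Hence $\|p_V\|\le\rho^{1.05}$ at the end of Step 2.

It remains to identify $p_U$. Since $p$ averages subgradients taken within distance $\rho^{2.2}$ of $y$,

$$F(x')\ge F(y)+\langle p,x'-y\rangle-2\kappa\rho^{2.2}\qquad\text{for all }x'\in H.$$

Take $x'=y_U+h+v(y_U+h)$, where $h\in U$ and $\|h\|=\rho^{1.1}$. Bound $F(x')$ by (2.3) and $F(y)$ by (2.4), and note that $\langle p_V,x'_V-y_V\rangle=O(\rho^3)$. We obtain

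$$\langle p_U-Ay_U,h\rangle\le\varphi(h)+O(\rho^{2.2})=O(\rho^{2.2}).$$

Thus $\|p_U-Ay_U\|=O(\rho^{1.1})$. With (3.4), this gives $T_\rho(x)=(I-A/\kappa)z+O(\rho^{1.05})$, and (3.2) follows for small $\rho$. □

Put

$$\rho_j=\rho_0^{2^j},\qquad\varepsilon_j=\rho_j^{0.01},$$

so that $\varepsilon_{j+1}=\varepsilon_j^2$. Decrease $\rho_0$, if necessary, so that $\varepsilon_0\le1/(8\kappa^2)$. Choose an integer $k_0$ with $\kappa^2(1-1/(2\kappa^2))^{k_0}\le\varepsilon_0/8$.

The next algorithm approximately inverts $I-B$. Each of its products is evaluated at a distance that depends on the required *relative* accuracy, and not on the size of the vector.

**Algorithm 3.3** Let a base point $\bar x$ be given. For $d\in H$, put

$$B_j(d)=\frac{2\|d\|}{\rho_j}\left[T_{\rho_j}\Big(\bar x+\frac{\rho_j}{2}\frac{d}{\|d\|}\Big)-\bar x\right].$$

To compute $\mathcal S_0(r)$, start from $d=0$, perform $d\leftarrow r+B_0(d)$ a total of $k_0$ times, and return $d$. To compute $\mathcal S_{j+1}(r)$, set

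$$d=\mathcal S_j(r),\qquad r'=r-d+B_j(d),\qquad\mathcal S_{j+1}(r)=d+\mathcal S_j(r').$$

**Lemma 3.4** *If $\|\bar x-x^*\|\le\rho_j^2$, then for every $r\in H$,*

$$\|r-(I-B)\mathcal S_j(r)\|\le\tfrac14\varepsilon_j\|r\|.\tag{3.5}$$

*The computation takes $O((j+1)2^j)$ oracle calls and stores $O(j+1)$ vectors.*

*Proof* For $i\le j$, Lemma 3.2 and (3.1) give

$$\|B_i(d)-Bd\|\le\frac{2\|d\|}{\rho_i}\big(\rho_i^{1.04}+\rho_i^2\big)\le4\varepsilon_i^4\|d\|.\tag{3.6}$$

We prove (3.5) by induction on $j$. In the loop for $\mathcal S_0$, let $e=\|d-(I-B)^{-1}r\|$. Initially $e\le\kappa^2\|r\|$. By (3.1) and (3.6), one step replaces $e$ by at most

$$\Big(1-\frac1{2\kappa^2}\Big)e+4\kappa^2\varepsilon_0^4\|r\|.$$

After $k_0$ steps, $e\le(\varepsilon_0/8+8\kappa^4\varepsilon_0^4)\|r\|\le\varepsilon_0\|r\|/4$. This proves (3.5) for $j=0$.

For the induction step, (3.5) and (3.1) give $\|d\|\le2\kappa^2\|r\|$. By (3.6),

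$$\|r'-(r-(I-B)d)\|\le8\kappa^2\varepsilon_j^4\|r\|\le\tfrac18\varepsilon_j^2\|r\|.$$

In particular, $\|r'\|\le\varepsilon_j\|r\|/2$. Therefore

$$\|r-(I-B)\mathcal S_{j+1}(r)\|\le\tfrac14\varepsilon_j\|r'\|+\tfrac18\varepsilon_j^2\|r\|\le\tfrac14\varepsilon_{j+1}\|r\|.$$

The number $W_j$ of calls satisfies

$$W_0=O(1),\qquad W_{j+1}\le2W_j+O(2^j).\tag{3.7}$$

Hence $W_j=O((j+1)2^j)$. Each level of the recursion holds a bounded number of vectors. □

Choose $\delta_0\le\rho_0^2$ with $2\kappa^2\delta_0^{0.0005}\le1$, and put $\delta_{k+1}=\delta_k^{1.002}$. The integer $N_0$ below depends only on $\kappa$ and is fixed in the proof of Theorem 3.6.

**Algorithm 3.5** Starting from $u$, perform $N_0$ steps

$$y\leftarrow y-N_0^{-1/2}g(y)/\|g(y)\|,$$

and let $x^0$ be a queried point with the least value of $F$. Given $x^k$, let $j$ be the largest integer with $\rho_j^2\ge\delta_k$. Using Algorithm 3.3 with base point $x^k$, compute

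$$x^{k+1}=x^k+\mathcal S_j\big(T_{\delta_k}(x^k)-x^k\big).$$

**Theorem 3.6** *Let $F$ be $\kappa$-regular. For every choice of subgradients, Algorithm 3.5 satisfies $\|x^k-x^*\|\le\delta_k$. As $\varepsilon\to0$, it reaches accuracy $\varepsilon$ with*

$$O\big(\ln(1/\varepsilon)\ln\ln(1/\varepsilon)\big)$$

*oracle calls and $O(\ln\ln(1/\varepsilon))$ stored vectors. After $n\ge2$ calls, the last completed iterate (or $u$, if there is none) has error at most $K\exp(-n/(K\ln n))$. All constants depend only on $\kappa$. For the function (2.1), $x^*=P_Cu$.*

*Proof* If a zero subgradient occurs in the initial phase, then $x^0=x^*$. Otherwise each of its steps satisfies

$$\|y^+-x^*\|^2\le\|y-x^*\|^2-\frac{2(F(y)-F(x^*))}{\sqrt{N_0}\,\|g(y)\|}+\frac1{N_0}.$$

So the points remain in the ball of (R1), and summation gives

$$F(x^0)-F(x^*)\le\frac{\kappa(\kappa^2+1)}{2\sqrt{N_0}}.$$

By Lemma 2.3(i), we can fix $N_0$ so that $\|x^0-x^*\|\le\delta_0$.

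Suppose that $\|x^k-x^*\|\le\delta_k$, and put $r=T_{\delta_k}(x^k)-x^k$. Lemma 3.2 gives

$$\|r-(I-B)(x^*-x^k)\|\le\delta_k^{1.04},\qquad\|r\|\le2\delta_k.$$

The maximality of $j$ gives $\rho_j^4<\delta_k$, so $\varepsilon_j\le\delta_k^{0.0025}$. By Lemma 3.4 and (3.1),

$$\|x^{k+1}-x^*\|\le\kappa^2\big(\delta_k^{1.04}+\tfrac12\delta_k^{1.0025}\big)\le\delta_{k+1}.$$

Put $L_k=\ln(1/\delta_k)$. Since $2^j\le L_k$, this step takes $O(L_k\ln L_k)$ calls and stores $O(\ln L_k)$ vectors. The numbers $L_k$ grow geometrically, so summing over $k$ gives the bounds in terms of $\varepsilon$. Taking $\ln(1/\varepsilon)$ to be a small multiple of $n/\ln n$ gives the bound in terms of $n$. □

**Corollary 3.7** *There is a deterministic method which, given a budget of $n$ calls but not $\kappa$, has error at most $K\exp(-n/(K\ln n))$ on every $\kappa$-regular function for all $n\ge K$.*

*Proof* Run Algorithm 3.5 with each parameter $\kappa'=2,\dots,\lfloor\sqrt n\rfloor$. Allow that run $\lfloor n/\kappa'^2\rfloor$ calls, one of which evaluates its last iterate. Return the candidate with the least value of $F$. Fewer than $n$ calls are used in total.

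By Theorem 3.6 and (R1), the run with $\kappa'=\lceil\kappa\rceil$ gives $F-F(x^*)\le K\exp(-n/(K\ln n))$. Lemma 2.3(i) converts this into the asserted bound, with a larger $K$. □

**Corollary 3.8** *Let $H=\mathbb R^d$ with $d\ge2$, and let $F$ be $\kappa$-regular. A variant of Algorithm 3.5 that also stores a $d\times d$ matrix reaches accuracy $\varepsilon\le1/2$ with $O(\ln d\,\ln(1/\varepsilon))$ calls. The constant depends only on $\kappa$.**Proof* Leave a step unchanged if $2^j\le d^2$. It then takes $O(L_k\ln d)$ calls.

Otherwise, let $i$ be the least integer with $2^i\ge2^j/d$. Then $2^i>d$, so $\varepsilon_i\le\varepsilon_0/d$. Form the matrix $\widetilde B$ whose columns are the images of the coordinate vectors under $B_i$. This takes $O(d2^i)=O(2^j)$ calls, and (3.6) gives

$$\|\widetilde B-B\|\le4\sqrt d\,\varepsilon_i^4\le\varepsilon_i/(8\kappa^2).$$

Hence $\|(I-\widetilde B)^{-1}\|\le2\kappa^2$, and $(I-\widetilde B)^{-1}$ satisfies (3.5) at level $i$. Use it in place of $\mathcal S_i$. Now (3.7) starts from $W_i=0$ and gives $W_j=O((j-i+1)2^j)=O(L_k\ln d)$. Summation over $k$ completes the proof. □

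## 4 Optimality of the rate

A *deterministic method* chooses each query, and its output, as an arbitrary function of $u$, $\tilde x$ and the earlier answers. In this section all constants are absolute.

**Theorem 4.1** *There are constants $\kappa_0$ and $K_0$ with the following property. Let $n\ge2$ and $\dim H\ge4n+6$. For every deterministic method making at most $n$ oracle calls, there are a $\kappa_0$-regular projection problem with $m=1$ and a choice of subgradients for which the output $\hat x$ satisfies*

$$\|\hat x-P_Cu\|\ge\exp(-K_0n/\ln n).$$

We regard the output as a final query and write $n$ for the total number of queries. Thus $\dim H\ge4n+2$.

Write $H=X\times\mathbb R$, and fix orthonormal vectors $b$ and $e_i,f_i,\phi_i,\chi_i$ $(1\le i\le n)$ in $X$. Let $\Pi$ be the orthogonal projection onto $Y=\operatorname{span}\{e_1,\dots,e_n\}$. Put $u=(b,-1)$ and $\tilde x=(0,1)$. We shall construct a convex function $\psi$ and a unitary operator $J$ on $X$, with $Jb=b$, and define

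$$c(Jy,\tau)=\psi(y)-\tau.$$

The construction uses subspaces $R_i$ and $Q_i$, and two linear isometries that are extended step by step:

$$J:R_i\to X,\qquad S:Q_i\to\operatorname{span}\{\phi_1,\dots,\phi_i\}.$$

Initially $R_0=\mathbb Rb$ and $Q_0=\{0\}$. The space $R_i$ will lie in the span of $b$ and the chosen vectors of index at most $i$. At the end we set $S=0$ on $Q_n^\perp$ and put

$$D=I+\tfrac14(S+S^*),\qquad q(y)=\tfrac12\langle Dy,y\rangle,\qquad\psi_0(y)=q(y)+\|\Pi y\|.$$

Note that $\frac12I\le D\le\frac32I$. We also put

$$\Phi(y)=\tfrac12\|y-b\|^2+\tfrac12(1+q(y))^2.$$

Suppose that the $i$th query is $(\hat y,\tau^i)$. Extend $J$ isometrically to $R_{i-1}\oplus\mathbb R\chi_i$ so that its range contains $\hat y$. Put $y^i=J^{-1}\hat y$ and $Q_i=Q_{i-1}+\mathbb Ry^i$. If $Q_i\ne Q_{i-1}$, let $S$ map a unit vector of $Q_i\ominus Q_{i-1}$ to $\phi_i$.

The space $Q_i$ is orthogonal to $e_k,f_k,\phi_k$ for $k\ge i$, and $S^*\phi_k\in Q_k$. Hence

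$$S^*Q_i\subset Q_i,\tag{4.1}$$

and $Dy^i$, $q(y^i)$ and $\nabla\Phi(y^i)$ do not depend on later steps. Define

$$r_i=\begin{cases}\|\Pi y^i\|+\|(I-\Pi)\nabla\Phi(y^i)\|,&\|y^i\|\le2,\\ \|y^i\|,&\|y^i\|>2,\end{cases}\qquad\eta_i=\eta\,r_i\min\{r_i,1\},$$

where $\eta>0$ is a small constant fixed below. Put

$$a^i=\frac{\Pi y^i}{\|\Pi y^i\|}+e_i,\qquad w^i=\tfrac14Sy^i+a^i+\eta_if_i,\qquad R_i=R_{i-1}+\mathbb R\chi_i+\mathbb Rw^i,$$

and extend $J$ isometrically to $R_i$. By (4.1), the vector $g^i=Dy^i+a^i+\eta_if_i$ belongs to $R_i$. Let

$$l_i(y)=\psi_0(y^i)+\langle g^i,y-y^i\rangle.$$

The oracle returns the value $\max_{k\le i}l_k(y^i)-\tau^i$ and the vector $(Jg^k,-1)$, where $k$ is the least maximizing index.

After the last query, extend $J$ to a unitary operator and set

$$\psi=\max\{\psi_0,l_1,\dots,l_n\}.$$

For $k\ge i$, both $y^i$ and $y^k$ are orthogonal to $e_k$ and $f_k$. Convexity of $\psi_0$ therefore gives $l_k(y^i)\le\psi_0(y^i)=l_i(y^i)$. So every answer is correct for the final function $c$. In the same way $\psi(0)=0$, whence $c(\tilde x)=-1$ and $M=5$. Since $J$ is unitary and fixes $b$, we suppress it from now on.

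Let $y^*$ minimize $\Phi$ over $Y^\perp$, and put $\nu=1+q(y^*)$. Optimality means that

$$s^*:=y^*-b+\nu Dy^*\in Y.\tag{4.2}$$

The inner product with $y^*$ gives $\|y^*\|\le2/3$, and so $1\le\nu\le4/3$. Projecting (4.2) onto $Y^\perp$ gives $\|y^*\|\ge1/3$. Projecting onto $Y$ gives $s^*=\frac\nu4\Pi S^*y^*$, so $\|s^*\|\le\nu/6$.

Put $d_i=\|y^i-y^*\|$. We claim that $r_i$ and $d_i$ agree up to constant factors. This is clear if $\|y^i\|>2$. On the ball of radius $2$, the gradient $\nabla\Phi$ is Lipschitz with an absolute constant, so $r_i=O(d_i)$. Strong convexity of $\Phi$ gives

$$d_i^2\le\langle\nabla\Phi(y^i)-\nabla\Phi(y^*),y^i-y^*\rangle\le d_i\|(I-\Pi)\nabla\Phi(y^i)\|+O(d_i)\|\Pi y^i\|,$$

so $d_i=O(r_i)$. We can therefore fix $\eta$ so that

$$K^{-1}d_i\min\{d_i,1\}\le\eta_i\le\tfrac18d_i\min\{d_i,1\}.\tag{4.3}$$

**Lemma 4.2** *The constructed problem is $\kappa_0$-regular for an absolute constant $\kappa_0$, and $P_Cu=x^*:=(y^*,q(y^*))$.*

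*Proof* Write $x=(y,\tau)=x^*+(h,\sigma)$. Strong convexity of $\psi_0$ gives

$$l_i(y)-\psi_0(y)\le\|\Pi y\|+\eta_i\|y-y^i\|-\tfrac14\|y-y^i\|^2.$$

The sum of the last two terms is at most $\eta_i^2$. It is positive only if $\|y-y^i\|<4\eta_i\le d_i/2$. In that case $d_i\le2\|h\|$, and $\eta_i^2\le\|h\|^4$ by (4.3). Consequently,

$$\|\Pi h\|\le\psi(y)-q(y)\le2\|\Pi h\|+\|h\|^4.\tag{4.4}$$

In particular, $c(x^*)=0$. Also, the convex function $\psi$ has absolute bounds on each ball about $0$ of absolute radius, and hence so do its subgradients. This gives (R1), once $x^*$ is known to be the minimizer.

Put

$$\Delta=\psi(y)-\tau,\qquad\Delta_0=q(y)-\tau,\qquad\mathcal Q(h,\sigma)=\tfrac12\big(\|h\|^2+\sigma^2+\nu\langle Dh,h\rangle\big).$$

Expanding the squares in (2.1) and using (4.2), we find

$$F(x)-F(x^*)-\mathcal Q(h,\sigma)=\langle s^*,h\rangle+\nu(\psi(y)-q(y))+5\max\{\Delta,0\}-\nu\Delta.$$

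The right side is at least $\frac56\|\Pi h\|+|\Delta|$. Hence $x^*$ minimizes $F$, and $x^*=P_Cu$. By (4.4), the right side also lies between

$$\tfrac14(\|\Pi h\|+|\Delta_0|)-\|h\|^4\quad\text{and}\quad O\big(\|\Pi h\|+|\Delta_0|+\|h\|^4\big).\tag{4.5}$$

Let $\zeta=((I-\Pi)Dy^*,-1)$, so that $1\le\|\zeta\|\le\sqrt2$. Set $V=(Y\times\{0\})\oplus\mathbb R\zeta$ and $U=V^\perp$. For $z=(h_z,\sigma_z)\in U$, define

$$v(z)=-\tfrac12\langle Dh_z,h_z\rangle\,\zeta/\|\zeta\|^2.$$

Let $x-x^*=z+v(z)+w$, where $w=(w_0,0)+t\zeta\in V$ and $\|z\|,\|w\|\le1$. Put $\mathcal R=\|z\|^3+\|z\|\|w\|+\|w\|^2$. Since $\Delta_0=\langle Dy^*,h\rangle-\sigma+\frac12\langle Dh,h\rangle$, we have

$$\Pi h=w_0,\qquad\Delta_0=t\|\zeta\|^2+\langle Dy^*,w_0\rangle+O(\mathcal R),\qquad\mathcal Q(h,\sigma)=\mathcal Q(z)+O(\mathcal R).$$

As $\|Dy^*\|\le1$, it follows that $\|\Pi h\|+|\Delta_0|\ge\frac12\|w\|-O(\mathcal R)$. Thus (4.5) gives (2.4) for small $z$ and $w$. For $w=0$ it gives (2.3). Here $A$ is the operator of the form $2\mathcal Q$ on $U$, and $I\le A\le3I$. □

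From now on put $\delta_t=\operatorname{dist}(y^*,Q_t)$. Then $\delta_0\in[1/3,2/3]$, and the error of the method is at least $\delta_n$. The next lemma shows that an accurate approximation of $y^*$ forces cancellation among the vectors $a^i$.

**Lemma 4.3** *For $1\le t\le n$, there are real numbers $\mu_i$, vanishing for $i\ge t$, such that*

$$\Big\|\sum_i\mu_iy^i-\nu y^*\Big\|\le14\delta_t,\qquad\Big\|\sum_i\mu_ia^i+s^*\Big\|\le3\delta_t,\qquad|\mu_i|\eta_i\le3\delta_t.\tag{4.6}$$

*In particular, $\delta_{t-1}\le14\delta_t$.*

*Proof* Equation (4.2) can be written as

$$(1+\nu)y^*+\tfrac\nu4S^*y^*=b-\tfrac\nu4Sy^*+s^*.\tag{4.7}$$

Replace $y^*$ on the left by $P_{Q_t}y^*$. This changes the left side by at most $3\delta_t$. By (4.1), the resulting vector lies in $Q_t\subset R_{t-1}+\mathbb R\chi_t$, so it has the form

$$\gamma b+\sum_{i\le t}\gamma_i\chi_i-\sum_{i<t}\mu_iw^i.$$

Compare it with the right side of (4.7). The components along the $e_i$ give the second inequality in (4.6), and those along the $f_i$ give the third. The components along the $\phi_i$ give

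$$\Big\|S\Big(\sum_i\mu_iy^i-\nu y^*\Big)\Big\|\le12\delta_t.$$

The operator $S$ is isometric on $Q_n$ and zero on $Q_n^\perp$, and $\operatorname{dist}(y^*,Q_n)\le\delta_t$. This proves the first inequality. The last assertion follows because $\sum_i\mu_iy^i\in Q_{t-1}$ and $\nu\ge1$. □

*Proof of Theorem 4.1* Put $L=\ln(\delta_0/\delta_n)$. Lemma 4.3 gives $L\le3n$. We must show that $L=O(n/\ln n)$, so we may assume that $n$ is large and $L\ge\sqrt n$.

First we bound the total amount of cancellation. Let $N$ be the $n\times n$ matrix whose columns are the $a^i$, written in the basis $e_1,\dots,e_n$. It is triangular with unit diagonal, and its columns have norm at most $\sqrt2$. Its singular values therefore satisfy $\prod\sigma_k=1$ and $\sum\sigma_k^2\le2n$. Let $\mathcal N(p)$ be the number of $\sigma_k$ that are at most $e^{-p}$. Then

$$\int_0^\infty\mathcal N(p)\,dp=\sum_k\ln^+(1/\sigma_k)=\sum_k\ln^+\sigma_k\le\tfrac12\sum_k\sigma_k^2\le n.\tag{4.8}$$

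Let $N'$ be $N$ followed by the orthogonal projection onto $Y\cap(s^*)^\perp$. Since $N-N'$ has rank at most one, at most $\mathcal N(p)+1$ singular values of $N'$ are at most $e^{-p}$.

Second, we show that progress produces many vectors that are nearly annihilated by $N'$. Let $K_1$ be a sufficiently large constant, and fix a power of two $\ell$ with

$$K_1\ln n\le\ell\le L/2.\tag{4.9}$$

Put $t_0=0$. As long as possible, let $t_k$ be the first $t\le n$ with $\delta_t\le e^{-\ell}\delta_{t_{k-1}}$. Lemma 4.3 gives $\delta_{t_k}\ge e^{-2\ell}\delta_{t_{k-1}}$. If $k_\ell$ is the last index obtained, then $L<(2k_\ell+1)\ell$, and so

$$k_\ell\ge L/(4\ell).\tag{4.10}$$

Fix $k\in\{1,\dots,k_\ell\}$, and write $\delta=\delta_{t_{k-1}}$ and $\varepsilon=\delta_{t_k}$. Take $\mu$ from Lemma 4.3 with $t=t_k$, and put $\lambda^k=\mu/\varepsilon$. By (4.3) and (4.6),

$$\|N'\lambda^k\|\le3,\qquad|\lambda_i^k|\le\frac{3K}{d_i\min\{d_i,1\}}\ \text{ for all }i,\qquad\lambda_i^k=0\ \text{ for }i\ge t_k.\tag{4.11}$$

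Project the vector in the first inequality of (4.6) onto $Q_{t_{k-1}}^\perp$. Since $\operatorname{dist}(y^i,Q_{t_{k-1}})\le d_i+\delta$, we get

$$\delta\le14\varepsilon+\sum_{t_{k-1}<i<t_k}|\mu_i|(d_i+\delta).$$

As $14\varepsilon\le\delta/2$, some index $i=i_k\in(t_{k-1},t_k)$ satisfies $|\lambda_i^k|(d_i+\delta)\ge\delta/(2n\varepsilon)$. There are two cases.

- If $d_i\ge\delta$, then $|\lambda_i^k|d_i\ge e^\ell/(4n)$. By (4.11), $\min\{d_i,1\}\le12Kne^{-\ell}$.
- If $d_i<\delta$, then $|\lambda_i^k|\ge1/(4n\varepsilon)$. By (4.11), $d_i^2\le12Kne^{-\ell}$. Moreover, $d_i\ge\varepsilon$ because $y^i\in Q_{t_k}$.

In both cases, (4.9) yields

$$|\lambda^k_{i_k}|\ge\frac1{4n\,d_{i_k}},\qquad\frac\ell4\le\ln\frac1{d_{i_k}}\le L+2.\tag{4.12}$$

The last inequality uses $d_{i_k}\ge\delta_n$.

Third, we count these vectors. For each power of two $p$ with $\ell/4\le p\le L+2$, let $I_p$ be the set of $k$ such that $p\le\ln(1/d_{i_k})<2p$. These sets partition $\{1,\dots,k_\ell\}$. We claim that

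$$|I_p|\le20\big(\mathcal N(p/2)+1\big).\tag{4.13}$$

Consider the square matrix $\Lambda=(\lambda^k_{i_{k'}})_{k',k\in I_p}$. By (4.11) and (4.12), it is triangular, its diagonal entries have modulus at least $e^p/(4n)$, and $\|\Lambda\|\le3Kne^{4p}$.

Put $r=\mathcal N(p/2)+1$. The right singular vectors of $N'$ whose singular values are at most $e^{-p/2}$ span a space of dimension at most $r$. Since $\|N'\lambda^k\|\le3$, every $\lambda^k$ lies within $3e^{p/2}$ of this space. Thus $\Lambda$ is within $3\sqrt n\,e^{p/2}$, in operator norm, of a matrix of rank at most $r$. All but $r$ of its singular values are therefore at most $3\sqrt n\,e^{p/2}$, and

$$\Big(\frac{e^p}{4n}\Big)^{|I_p|}\le|\det\Lambda|\le\big(3Kne^{4p}\big)^r\big(3\sqrt n\,e^{p/2}\big)^{|I_p|}.$$

Because $p\ge\frac14K_1\ln n$, taking logarithms gives $|I_p|\,p/4\le5rp$. This proves (4.13).

Finally, (4.10) and (4.13) give

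$$\frac L4\le20\,\ell\sum_{\ell/4\le p\le L+2}\big(\mathcal N(p/2)+1\big),$$

where $p$ runs over powers of two. Sum this over the powers of two $\ell$ allowed by (4.9), and let $k_*$ be their number. Since $\sum_{\ell\le4p}\ell\le8p$,

$$\frac{k_*L}4\le160\sum_{1\le p\le L+2}p\big(\mathcal N(p/2)+1\big).$$

We have $p\,\mathcal N(p/2)\le4\int_{p/4}^{p/2}\mathcal N$, and these intervals do not overlap. By (4.8) and $L\le3n$, the right side is $O(n)$. Since $L\ge\sqrt n$, the number $k_*$ is at least a constant multiple of $\ln n$. Hence $L=O(n/\ln n)$, and the error is at least $\delta_n\ge e^{-L}/3$. □

Theorems 3.6 and 4.1 together prove (1.3) for every fixed $\kappa\ge\kappa_0$, uniformly in the dimension.

## 5 Regular problems

We close by showing that regularity is the typical situation. The conclusion is in the spirit of [9], but we give a direct proof in terms of the projection operator.

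**Proposition 5.1** *Let $H=\mathbb R^d$, $c(\tilde x)<0$ and $u\notin C$. Suppose that $P_C$ is of class $C^3$, with derivative of constant rank, on a neighborhood of $u$. Then the projection problem is $\kappa$-regular for some $\kappa$.*

*Proof* Write $P=P_C$ and $x^*=Pu$. Let $\Omega$ be an open ball about $u$, disjoint from $C$, on which the hypothesis holds. The derivative $P'$ is symmetric, since $P$ is the gradient of $\frac12\|\cdot\|^2-\frac12\operatorname{dist}(\cdot,C)^2$. Put $U=\operatorname{ran}P'(u)$ and $V=\ker P'(u)$.

Apply the inverse function theorem to the map $h\mapsto(P(u+h)-x^*)_U$ on $U$. It gives $C^3$ maps $h(z)\in U$ and $v(z)\in V$, defined for small $z\in U$, such that

$$y(z):=P(u+h(z))=x^*+z+v(z),\qquad h(0)=0,\quad v(0)=0,\quad v'(0)=0.$$

Fix a small $z$, and put $u'=u+h(z)$, $y=y(z)$ and $V_z=\ker P'(u')$. By the constant rank theorem, the fiber $\Omega\cap P^{-1}(y)$ is a submanifold with tangent space $V_z$ at $u'$. The fiber is also convex, since it equals $\Omega\cap(y+N_C(y))$. It is therefore a relatively open subset of $u'+V_z$. Being closed in $\Omega$ as well, it equals $\Omega\cap(u'+V_z)$.

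Consequently there is $r>0$, independent of small $z$, such that

$$u'+k-y\in N_C(y)\qquad\text{whenever }k\in V_z,\ \|k\|\le r.$$

By (2.2) and continuity, Lemma 2.1 applies to these normal vectors if $r$ and $z$ are small. It gives $h(z)+k\in\partial F(y)$. The rank is constant, so $P_{V_z}\to P_V$ as $z\to0$. For small $z$ and all $w\in V$, it follows that

$$F(y+w)\ge F(y)-\|h(z)\|\|w\|+r\|P_{V_z}w\|\ge F(y)+\tfrac r2\|w\|.$$

Finally, $F(y(z))=\frac12\|y(z)-u\|^2$ is a $C^3$ function of $z$, and it is at least $F(x^*)+\frac12\|z\|^2$. Its Hessian $A$ at $0$ therefore satisfies $A\ge I$, and Taylor's formula gives (2.3) and (2.4) for large $\kappa$. Condition (R1) holds because subgradients of a convex function on $\mathbb R^d$ are bounded on bounded sets. □

**Corollary 5.2** *Let $C\subset\mathbb R^d$ be given by (1.1), with $c(\tilde x)<0$, and suppose that $C$ is semialgebraic. There is a semialgebraic set $Z$ of dimension less than $d$ such that the projection problem is regular for every $u\notin C\cup Z$. Theorem 3.6 and its corollaries apply to every such $u$, with $\kappa$ depending on the problem.*

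*Proof* The map $P_C$ is semialgebraic. By cell decomposition [21], it is of class $C^3$ outside a closed semialgebraic set of dimension less than $d$. The sets on which its derivative has a given rank are semialgebraic, so their boundaries also have dimension less than $d$. Let $Z$ be the union of these exceptional sets, and apply Proposition 5.1. □
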